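\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\po}{\mathtt{po}}
\newcommand{\rf}{\mathtt{rf}}
\newcommand{\co}{\mathtt{co}}
\newcommand{\fr}{\mathtt{fr}}
\newcommand{\hb}{\mathtt{hb}}
\newcommand{\src}{\mathit{src}}
\newcommand{\init}{\mathtt{init}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Seen}{\mathit{Seen}}
\newcommand{\Past}{\mathit{Past}}
\newcommand{\Src}{\mathit{Src}}
\newcommand{\Step}{\mathit{step}}
\newcommand{\Fill}{\mathit{fill}}
\newcommand{\Base}{\mathit{base}}
\newcommand{\Parent}{\mathit{parent}}
\newcommand{\Seeds}{\mathit{Seeds}}
\newcommand{\blk}[1]{\mathsf{#1}}

\title{Stateless Model Checking beyond Read-From Optimality\\ under the Release-Acquire Semantics}
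\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a stateless model checking algorithm for the Release-Acquire (RA) fragment of C/C++11 that improves on exploring each read-from relation once. It applies to terminating programs whose threads are deterministic and use non-blocking reads, writes and read-modify-writes. The algorithm explores each \emph{frugal trace} exactly once. Such a trace has a happens-before relation that is minimal for its values and for some coherence order. The algorithm covers every reachable combination of read values. It never explores more executions than there are read-from relations, and on some programs it explores exponentially fewer. If single thread steps have polynomial cost, it runs with polynomial delay and in polynomial space, for any number of threads and variables. When each variable has one writing thread, it explores exactly one execution per combination of read values. We also show that, unless $\mathrm{P}=\mathrm{NP}$, polynomial time per combination of read values is impossible for programs with four threads of which two write. The same holds per reads-value-from class, and per trace whose happens-before relation is minimal over all coherence orders.
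\end{abstract}

\section{Introduction}

A concurrent program can fail under a few of its many schedules and behave well under all the others. \emph{Stateless model checking} (SMC)~\cite{verisoft} finds such failures by running a terminating program repeatedly under a controlled scheduler. \emph{Dynamic partial order reduction} (DPOR)~\cite{fg,odpor} cuts down the number of runs by exploring one execution from each class of an equivalence. The total cost is the number of classes times the work per class, so a coarser equivalence is useful only if its classes can be generated efficiently.

For the Release-Acquire (RA) semantics~\cite{taming}, Abdulla, Atig, Jonsson and Ngo~\cite{aajn} gave an algorithm that explores each \emph{weak trace}, that is, each feasible pair of a program order and a read-from relation, exactly once. It takes polynomial time per trace but may store exponentially many schedules. Later work carried this guarantee to other memory models~\cite{genmc}, reduced the space to a polynomial~\cite{trust}, and made the consistency checks faster~\cite{tunc}. These advances leave the number of explored traces under RA unchanged. Reductions that exploit values have been developed for Sequential Consistency (SC)~\cite{mcr,vcdpor,rvf}, but they do not guarantee polynomial time per class for arbitrarily many threads and variables.

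\begin{figure}[ht]
\centering
(a)\quad
$\begin{array}{l||l}
\mathtt{a}:=x & x:=1\\
 & x:=1
\end{array}$
\hspace{2cm}
(b)\quad
$\begin{array}{l||l}
x:=2 & x:=1\\
\mathtt{a}:=x & \mathtt{b}:=x\\
 & x:=1
\end{array}$
\caption{Two programs with $x=0$ initially. The second $x:=1$ is never needed as a source in (a). It is needed in (b).}
\label{fig:intro}
\end{figure}

The program in Figure~\ref{fig:intro}(a) shows the redundancy that remains. It has three weak traces, and two of them give $\mathtt{a}=1$. Reading the second write produces the same value as reading the first, and only adds synchronization. One cannot, however, always read the first write of a value. In Figure~\ref{fig:intro}(b), the result $\mathtt{b}=2$ forces the first $x:=1$ before $x:=2$ in the coherence order, and then $\mathtt{a}=1$ must come from the second. Whether a source is redundant thus depends on the coherence order, which is exactly what an algorithm based on weak traces avoids enumerating. Nor can one just record values, since deciding whether given values are feasible under RA is NP-complete~\cite{howhard}.

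In this paper we remove redundant sources without enumerating coherence orders. We work with \emph{causal traces}, which record the values, the happens-before relation, and the sources of read-modify-write (RMW) operations. A causal trace is \emph{frugal} if, for some coherence order, the same values cannot be obtained with a smaller happens-before relation. The \emph{outcome} of an execution is the sequence of accesses of each thread together with the values read and written. It determines all local states, and so decides all assertions on them. A trace is \emph{terminal} if all threads have finished.

\begin{theorem}\label{thm:main}
Consider programs with deterministic threads and non-blocking reads, writes and RMWs, whose executions under RA have at most $n$ events, and whose single thread steps take time and space polynomial in $n$. There is an SMC algorithm with the following properties.
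\begin{enumerate}
\item[(i)] It explores each terminal frugal trace exactly once, and every run that it starts ends in such a trace.
\item[(ii)] It runs with delay and space polynomial in $n$. The degree does not depend on the number of threads or variables.
\item[(iii)] For every terminal execution, it explores one with the same outcome and an equal or smaller happens-before relation.
\item[(iv)] It explores at most as many traces as the program has consistent terminal weak traces. On a family of two-thread programs with $\binom{2m}{m}$ such weak traces, it explores $m+1$.
\item[(v)] Suppose that each variable has one writing thread, or has no RMWs and no write-write races, or never holds the same value in two writes. Then it explores exactly one trace per terminal outcome.
\end{enumerate}
\end{theorem}

No algorithm that covers all outcomes can improve on the count in (v). The algorithm does not need to know whether the hypothesis of (v) holds.

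The proof has three steps. We first show that frugality is a condition on each read separately. We then express these conditions as AND/OR precedence constraints on the coherence order, which a greedy procedure solves. Finally, we arrange the terminal frugal traces in a tree of polynomial depth whose edges can be computed in polynomial time. The last step follows the ideas of reverse search~\cite{af} and TruSt~\cite{trust}. The preference for early writes comes from the single-writer consistency test of Govind, Krishna, Sil and Srivathsan~\cite{govind}.

We also prove that three natural strengthenings fail unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:limit}). On general programs, the running time cannot be polynomial in the number of outcomes, in the number of reads-value-from classes~\cite{rvf}, or in the number of traces that are minimal over all coherence orders at once. Our results are theoretical, and the algorithm has not been implemented.

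\section{Basic Notation}

For a binary relation $R$, we write $a\,[R]\,b$ when $(a,b)\in R$. Its inverse is $R^{-1}$, its transitive closure is $R^+$, and composition is written $R_1;R_2$. A set is \emph{$R$-closed} if it contains $a$ whenever it contains $b$ and $a\,[R]\,b$. An enumeration algorithm has \emph{polynomial delay} if it spends polynomial time before its first output, between consecutive outputs, and after its last output.

\section{Model}

\paragraph{Programs.}
A program has threads $1,\dots,k$ and finitely many shared variables, all initially $0$. A \emph{label} is a store $\mathtt{W}(x,v)$, a load $\mathtt{R}(x,v)$, or an update $\mathtt{U}(x,v,v')$, which atomically reads $v$ and writes $v'$. Threads are deterministic. After a given sequence of labels, a thread has either terminated or has one next statement, which is of one of two kinds.
\begin{itemize}
\item A store statement produces a fixed label $\mathtt{W}(x,v)$.
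\item An access statement consists of a variable $x$ and a partial function $f$ on values. It accepts every value $v$. It produces $\mathtt{U}(x,v,f(v))$ if $f(v)$ is defined, and $\mathtt{R}(x,v)$ otherwise.
\end{itemize}
Access statements include plain reads, exchange, fetch-and-add and compare-and-swap.

\paragraph{Events.}
An event $\langle i,t,\ell\rangle$ says that the $i$th label of thread $t$ is $\ell$. Each variable $x$ also has an initializer $\init_x$, with label $\mathtt{W}(x,0)$ and no thread. Stores, updates and initializers are \emph{writes}. Loads and updates are \emph{reads}. Unlike in~\cite{aajn}, a read event includes its value.

We consider only event sets $E$ that consist of the initializers and, for each thread, the events of one label sequence that its code can produce from the start. The program order $\po$ orders each thread's events by index and puts the initializers before all other events. The set $E$ is \emph{terminal} if every thread has terminated in it.

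\paragraph{Traces.}
A \emph{weak trace} $\langle E,\src\rangle$ assigns to each read $r$ a \emph{source} $\src(r)\in E$, which writes to the variable of $r$ the value that $r$ reads. Let $\rf$ be the set of pairs $(\src(r),r)$. The \emph{happens-before} relation is $\hb=(\po\cup\rf)^+$, and we require it to be irreflexive. We write $\dn e$ for the set consisting of $e$ and its $\hb$-predecessors. By induction along $\hb$, the set $\dn e$ depends only on the sources of the reads in it.

A \emph{total trace} $\langle E,\src,\co\rangle$ also has a coherence order $\co$, the union of one strict total order $\co^x$ on the writes of each variable $x$. We write $w<w'$ for $w\,[\co]\,w'$. The \emph{outcome} of a trace is its event set, and a trace is terminal if its outcome is.

For a read $r$ of $x$, define two sets of writes of $x$:
\[
\Past(r)=\{w \mid w\,[\hb]\,r\},\qquad
\Seen(r)=\{w \mid w\in\dn e \text{ for some $e$ with } e\,[\po]\,r\}.
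\]
Thus $\Seen(r)$ holds the writes of $x$ that the thread knows just before $r$. The set $\Past(r)$ consists of $\Seen(r)$ and the writes of $x$ in $\dn\src(r)$.

\paragraph{Release-Acquire Semantics.}
We use the standard axioms~\cite{taming} in the following form.

\begin{definition}
A total trace is \emph{consistent} if
\begin{enumerate}
\item[(RA1)] $w<w'$ whenever $w$ and $w'$ write the same variable and $w\,[\hb]\,w'$;
\item[(RA2)] the source of each read $r$ is the $\co$-greatest element of $\Past(r)$;
\item[(RA3)] each update is the immediate $\co$-successor of its source.
\end{enumerate}
A weak trace is consistent if some coherence order makes it so.
\end{definition}

Without updates, this agrees with the definition in~\cite{aajn}, which asks that $\po\cup\rf\cup\co^x\cup\fr^x$ be acyclic for each $x$, where $\fr^x=\rf^{-1};\co^x$. A violation of (RA1) or (RA2) gives such a cycle. Conversely, initializers of other variables lie on no cycle, and we can map every other event $e$ to the $\co$-greatest write of $x$ in $\dn e$. Under (RA1) and (RA2), this map does not decrease along $\hb$, and it strictly increases along $\co^x$ and $\fr^x$.

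Throughout, $n$ bounds both $k$ and the number of events in a consistent trace. We assume that values and local states have size polynomial in $n$, and that finding and executing a next statement takes time polynomial in $n$.

\paragraph{Causal Traces.}
The \emph{causal trace} of a weak or total trace is the triple consisting of $E$, $\hb$, and the restriction of $\src$ to updates. The weak or total trace is said to \emph{represent} it. A causal trace is consistent if it has a consistent representative. It determines the sets $\dn e$, $\Past(r)$ and $\Seen(r)$. We write $\sigma_\emptyset$ for the causal trace that has only the initializers.

A \emph{prefix} of a causal trace $\sigma$ is its restriction to an $\hb$-closed set that contains the initializers. We identify the prefixes of $\sigma$ with their event sets. An \emph{extension} of $\sigma$ by an unterminated thread $t$ adds the next event of $t$. For a store statement there is one extension. For an access to $x$, each write of $x$ in $\sigma$ can be chosen as the source. This choice fixes the label and the $\hb$-predecessors of the new event, independently of the representative of $\sigma$.

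\section{Frugal Semantics}

This section defines the traces that the algorithm explores and shows how to recognize and extend them.

\subsection{Frugal Traces}

\begin{definition}
A consistent total trace $\langle E,\src,\co\rangle$ is \emph{frugal} if no consistent total trace $\langle E,\src',\co\rangle$ has a happens-before relation strictly contained in its own. A causal trace is frugal if a frugal total trace represents it.
\end{definition}

The definition allows any number of sources to change at once. It turns out that single changes suffice.

\begin{definition}
In a consistent total trace, a \emph{shortcut} for a load $r$ is a write $w\in\Past(r)\setminus\{\src(r)\}$ such that $w$ writes the value of $r$, and $w'\le w$ for all $w'\in\Seen(r)$.
\end{definition}

\begin{lemma}\label{lem:shortcut}
A consistent total trace is frugal if and only if no load has a shortcut.
\end{lemma}

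\begin{proof}
Suppose that $w$ is a shortcut for $r$, and make $w$ the source of $r$. Since $w\,[\hb]\,r$, the new relation $\hb'$ is contained in $\hb$. Hence (RA1) and (RA3) still hold, and so does (RA2) for the other reads. Every write in the new set $\Past(r)$ lies in the old $\Seen(r)$ or in the old $\dn w$. It is therefore at most $w$, by the definition of a shortcut or by (RA1). So (RA2) holds for $r$ too. By (RA2), $\hb$ and $\co$ determine the sources. As one source has changed, $\hb'\ne\hb$, and the original trace is not frugal.

Conversely, suppose that $\langle E,\src',\co\rangle$ is consistent and $\hb'\subsetneq\hb$. Choose an $\hb$-minimal read $r$ with $\src'(r)\ne\src(r)$. By (RA3), $r$ is a load. By minimality, $\Seen(r)$ is the same in both traces. Let $w=\src'(r)$. It has the value of $r$, and $w\,[\hb]\,r$ because $\hb'\subseteq\hb$. By (RA2) in the second trace, all of $\Seen(r)$ is at most $w$. So $w$ is a shortcut for $r$.
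\end{proof}

\subsection{Recognizing Frugal Traces}

Fix a causal trace $\sigma$, not necessarily consistent. Call a load $r$ \emph{local} if $\Past(r)=\Seen(r)$, and \emph{synchronizing} otherwise. In any representative, $r$ is local exactly when $\src(r)\in\Seen(r)$. If $r$ is synchronizing, then $\Past(r)\setminus\Seen(r)$ contains $\src(r)$ and is contained in $\dn\src(r)$. So the source is the $\hb$-greatest element of this set, and $\sigma$ determines it.

For an update or a synchronizing load $r$, let $\Src(r)$ be the singleton containing its source. For a local load $r$, let $\Src(r)$ be the set of writes in $\Seen(r)$ that have the value of $r$.

\begin{lemma}\label{lem:rep}
A choice of sources represents $\sigma$ if and only if $\src(r)\in\Src(r)$ for every read $r$.
\end{lemma}

\begin{proof}
Necessity was just shown. For sufficiency, compare the choice with a representative of $\sigma$. All its $\rf$-edges lie in the relation $\hb$ of $\sigma$, and the two differ only at local loads. By induction along $\hb$, each set $\dn e$ is the same in both. Indeed, either source of a local load already lies in $\dn e'$ for a $\po$-predecessor $e'$ of the load, and so contributes nothing.
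\end{proof}

For a write $w$ and a set $V$ of writes of the same variable, let $w\lhd V$ denote the constraint that $w<w'$ for \emph{at least one} $w'\in V$. Consider these constraints on $\co$.
\begin{enumerate}
\item[(K1)] $w\lhd\{w'\}$, for all writes $w,w'$ of the same variable with $w\,[\hb]\,w'$.
\item[(K2)] $w\lhd\Src(r)$, for every read $r$ and every $w\in\Past(r)\setminus\Src(r)$.
\item[(K3)] $w\lhd\Seen(r)$, for every synchronizing load $r$ and every $w\in\Past(r)\setminus\Src(r)$ that has the value of $r$.
\item[(K4)] Each update is the immediate successor of its source.
\end{enumerate}

\begin{theorem}\label{thm:test}
A causal trace is frugal if and only if some coherence order satisfies (K1)--(K4). This can be decided, and a frugal total representative found, in polynomial time.
\end{theorem}

\begin{proof}
Constraints (K1) and (K4) are (RA1) and (RA3). Since $\Src(r)\subseteq\Past(r)$, constraint (K2) says that the greatest element of $\Past(r)$ lies in $\Src(r)$. By Lemma~\ref{lem:rep}, it holds exactly when the sources prescribed by (RA2) represent $\sigma$. So (K1), (K2) and (K4) describe the coherence orders of the consistent representatives of $\sigma$.

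In such a representative a local load $r$ has no shortcut, because its source is in $\Seen(r)$ and is greater than every other element of $\Past(r)$. For a synchronizing load, (K3) says precisely that there is no shortcut. Lemma~\ref{lem:shortcut} now gives the equivalence.

There are polynomially many constraints, and each concerns one variable, so we treat the variables separately. If two updates share a source, (K4) fails. Otherwise the edges from sources to updates divide the writes into disjoint paths, which we call \emph{chains}. Constraint (K4) says that $\co^x$ is a concatenation of the chains. Consider a constraint $w\lhd V$. If $V$ contains a later member of the chain of $w$, the constraint holds in every concatenation, and we delete it. Otherwise it holds exactly when the chain of $w$ precedes some other chain that meets $V$. We attach it in this form to the chain of $w$.

We now order the chains from last to first, using the greedy rule for AND/OR precedence constraints~\cite{mss}. An unplaced chain is \emph{ready} if the set $V$ of each constraint attached to it meets a placed chain. While there is a ready chain, place one in front of all placed chains. If all chains get placed, all constraints hold. Otherwise we are left with a nonempty set of chains, none of them ready. In any concatenation, the last chain of this set is followed only by placed chains, so one of its constraints fails. Hence there is no solution.
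\end{proof}

\subsection{Properties of the Frugal Semantics}

\paragraph{Correctness.}
No outcome is lost by keeping only the frugal traces.

\begin{lemma}\label{lem:cover}
For every consistent total trace there is a frugal causal trace with the same outcome and an equal or smaller happens-before relation.
\end{lemma}

\begin{proof}
Keep $E$ and $\co$. Among the consistent choices of sources whose happens-before relation is contained in the given one, take one for which this relation is minimal.
\end{proof}

In particular, two events that are unordered by $\hb$ in some execution are unordered in some frugal trace with the same outcome.

\paragraph{Prefix Closure and Deadlock-Freedom.}
Frugal traces can be cut back, and they can always be continued.

\begin{lemma}\label{lem:closure}
Let $\sigma$ be a frugal causal trace. Every prefix of $\sigma$ is frugal. For every unterminated thread $t$, some extension of $\sigma$ by $t$ is frugal.
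\end{lemma}

\begin{proof}
Take a frugal total representative. Restricting it to a prefix preserves (RA1)--(RA3) and leaves $\Past(r)$ and $\Seen(r)$ unchanged for the remaining reads. So it creates no shortcut, and Lemma~\ref{lem:shortcut} applies.

Adding an $\hb$-maximal event also leaves these sets unchanged for the old reads. If the next statement of $t$ is a store, put the new event last in the coherence order of its variable. If it is an access to $x$ with function $f$, let $w^*$ be the $\co$-last write of $x$ and let $v$ be the value it writes. If $f(v)$ is defined, let the new update read from $w^*$ and put it last. In both cases the axioms hold and there is no new load.

If $f(v)$ is undefined, we add a load $r$ of the value $v$. The set $\Seen(r)$ does not depend on the source of $r$. As the source, choose the $\co$-least write $w$ of $x$ that has value $v$ and is at least every member of $\Seen(r)$. It exists because $w^*$ qualifies. Axiom (RA2) holds for $r$ by this choice and (RA1). A shortcut would be a smaller write that also qualifies, so there is none.
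\end{proof}

\paragraph{Redundancy.}
We now bound the number of frugal traces that share an outcome.

\begin{definition}
A variable $x$ of a program is \emph{tame} if one of the following holds.
\begin{enumerate}
\item[(T1)] In every consistent trace, at most one thread writes $x$.
\item[(T2)] In every consistent trace, there is no update of $x$, and $\hb$ totally orders the writes of $x$.
\item[(T3)] In every consistent trace, the writes of $x$, including $\init_x$, write pairwise distinct values.
\end{enumerate}
\end{definition}

These are the three cases in Theorem~\ref{thm:main}(v).

\begin{theorem}\label{thm:tame}
If two frugal total traces of a program have the same outcome and agree on the sources of all reads of non-tame variables, then they agree on all sources. Hence an outcome with $c$ reads of non-tame variables belongs to at most $n^c$ frugal causal traces.
\end{theorem}

\begin{proof}
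Call the traces $\tau_1$ and $\tau_2$. Suppose that some source differs, and choose an $\hb_1$-minimal read $r$ whose sources $w_1$ and $w_2$ differ. By minimality, $\dn e$ is the same in both traces whenever $e\,[\hb_1]\,r$. In particular, $\dn w_1$ and $\Seen(r)$ are the same in both.

The variable $x$ of $r$ is tame. It does not satisfy (T3), since $w_1$ and $w_2$ write the same value. If $r$ were an update, then (T1) would hold. Both coherence orders on $x$ would then follow $\po$, and (RA3) would give $w_1=w_2$. So $r$ is a load. By (T1) or (T2), in each trace $\co^x$ is the restriction of that trace's $\hb$ to the writes of $x$. By (RA2), $\Seen(r)\subseteq\dn w_i$ in $\tau_i$, for $i=1,2$.

If $w_1\,[\hb_2]\,w_2$, then $w_1\in\Past(r)$ in $\tau_2$. Also $\Seen(r)\subseteq\dn w_1$ holds in $\tau_2$. So $w_1$ is a shortcut for $r$ in $\tau_2$.

Otherwise $w_2\,[\hb_2]\,w_1$. Then $w_2\in\dn w_1$ in both traces, so $w_2\,[\hb_1]\,r$, and $\dn w_2$ is the same in both. Thus $\Seen(r)\subseteq\dn w_2$ holds in $\tau_1$, and $w_2$ is a shortcut for $r$ in $\tau_1$.

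Both cases contradict Lemma~\ref{lem:shortcut}. The bound follows because each of the $c$ reads has at most $n$ possible sources.
\end{proof}

\subsection{Example}

In Figure~\ref{fig:intro}(a), suppose that the load reads the second $x:=1$. Constraint (K3) puts the first $x:=1$ before $\init_x$, which contradicts (K1). This trace is not frugal. In Figure~\ref{fig:intro}(b), suppose that $\mathtt{a}:=x$ reads the second $x:=1$. Now (K3) is met by putting the first $x:=1$ before $x:=2$, and the trace with $\mathtt{a}=1$ and $\mathtt{b}=2$ is frugal.

\section{DPOR Algorithm}

In this section, ``trace'' means causal trace. We arrange the terminal frugal traces in a tree and search it depth first. The only facts about frugality that the search uses are Theorem~\ref{thm:test}, Lemma~\ref{lem:closure}, and the frugality of $\sigma_\emptyset$.

\subsection{Algorithm}

\subsubsection{Default runs and stages}

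Let $\alpha$ be a frugal trace that is not terminal. Its \emph{active thread} is its least unterminated thread. Let $\Step(\alpha)$ be the first frugal extension of $\alpha$ by the active thread, where sources are tried in order of thread and index, with the initializer first. It exists by Lemma~\ref{lem:closure}, and it is computable in polynomial time by Theorem~\ref{thm:test}.

For any frugal $\alpha$, let $\Fill(\alpha)$ be the terminal trace obtained by applying $\Step$ as long as possible. Note that $\Fill$ adds events in non-decreasing order of their threads.

Each terminal frugal trace $\sigma$ has a canonical sequence of prefixes, its \emph{stages}. Put $\sigma^0=\sigma_\emptyset$. If $\sigma^i\ne\sigma$, then $\sigma^i$ is not terminal. Let $t_i$ be its active thread, let $e_i$ be the first event of $t_i$ in $\sigma$ that is not in $\sigma^i$, and put
\[
\sigma^{i+1}=\sigma^i\cup\dn e_i .
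\]
The events of $\sigma^{i+1}\setminus\sigma^i$ other than $e_i$ are \emph{pulled} at index $i$. Index $i$ \emph{deviates} if $\sigma^{i+1}\ne\Step(\sigma^i)$. An index that does not deviate pulls no event.

\begin{lemma}\label{lem:stages}
Let $\sigma$ and $\pi$ be terminal frugal traces.
\begin{enumerate}
\item[(a)] An event pulled at index $i$ of $\sigma$ belongs to a thread greater than $t_i$.
\item[(b)] If $\sigma^i$ is a prefix of $\pi$, then $\pi^j=\sigma^j$ for all $j\le i$.
\item[(c)] We have $\sigma=\Fill(\sigma^i)$ if and only if no index $j\ge i$ of $\sigma$ deviates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The smaller threads have terminated in $\sigma^i$, and the events of $t_i$ before $e_i$ are in $\sigma^i$.

(b) Suppose that $\pi^j=\sigma^j$ with $j<i$. The active thread is the same in both. Since $e_j$ lies in the common prefix $\sigma^i$, it is also that thread's next event in $\pi$, with the same set $\dn e_j$. So $\pi^{j+1}=\sigma^{j+1}$.

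(c) The ``if'' direction is the definition of $\Fill$. Conversely, let $\sigma=\Fill(\sigma^i)$ with $\sigma^i\ne\sigma$. Then $\Step(\sigma^i)$ is a prefix of $\sigma$ that adds only $e_i$, so it equals $\sigma^{i+1}$. Moreover $\sigma=\Fill(\sigma^{i+1})$, and we continue by induction.
\end{proof}

By (c), the \emph{root} $\Fill(\sigma_\emptyset)$ is the only terminal frugal trace with no deviating index.

\subsubsection{Parents}

Let $\alpha$ be frugal and not terminal. A \emph{detour} from $\alpha$ is a frugal trace $\gamma\ne\Step(\alpha)$ such that $\alpha$ is a prefix of $\gamma$, the active thread of $\alpha$ has a next event $e$ in $\gamma$, and $\gamma=\alpha\cup\dn e$.

We define the \emph{base} of a detour in two cases. If $\gamma=\alpha\cup\{e\}$, put $\Base(\alpha,\gamma)=\alpha$. Otherwise, since all $\po$-predecessors of $e$ are in $\alpha$, the event $e$ is a read with a source $w\notin\alpha$, and $\gamma=\alpha\cup\dn w\cup\{e\}$. The trace $\gamma$ determines $w$ as the $\hb$-greatest event outside $\alpha\cup\{e\}$. In this case put
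\[
\Base(\alpha,\gamma)=\gamma\setminus\{w,e\}=\alpha\cup(\dn w\setminus\{w\}).
\]
In both cases the base is a prefix of $\gamma$, so it is frugal, and it has $\alpha$ as a prefix.

Let $\sigma$ be a terminal frugal trace other than the root, and let $i$ be its last deviating index. Then $\sigma^{i+1}$ is a detour from $\sigma^i$. Define
\[
\Parent(\sigma)=\Fill\bigl(\Base(\sigma^i,\sigma^{i+1})\bigr).
\]

\begin{lemma}\label{lem:depth}
From any terminal frugal trace, fewer than $(n+1)^2$ applications of $\Parent$ lead to the root.
\end{lemma}

\begin{proof}
Let $p(\sigma)$ be the number of pulled events and $d(\sigma)$ the number of deviating indices. Both lie between $0$ and $n$. It suffices to show that $\Parent$ decreases $(p,d)$ lexicographically.

Let $i$ be the last deviating index of $\sigma$, let $\beta=\Base(\sigma^i,\sigma^{i+1})$, and let $\pi=\Fill(\beta)$. By Lemma~\ref{lem:stages}(b), $\sigma$ and $\pi$ have the same stages up to $\sigma^i$. So they have the same pulled events and deviations at indices below $i$.

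Suppose first that $\sigma$ pulls nothing at $i$. Then $\beta=\sigma^i$, and by Lemma~\ref{lem:stages}(c) no index $j\ge i$ of $\pi$ deviates. So $p(\pi)=p(\sigma)$ and $d(\pi)=d(\sigma)-1$.

Otherwise $\sigma$ pulls $|\beta\setminus\sigma^i|+1$ events at $i$. Let $e$ be an event that $\pi$ pulls at an index $j\ge i$. Then $e\notin\sigma^i$, and by Lemma~\ref{lem:stages}(a), $e$ happens before an event $e'$ of a smaller thread. If $e\notin\beta$, then also $e'\notin\beta$, because $\beta$ is a prefix of $\pi$. Then $\Fill$ added $e$ before $e'$, contrary to the order in which it serves the threads. So $e\in\beta\setminus\sigma^i$, and $p(\pi)<p(\sigma)$.
\end{proof}

Thus $\Parent$ defines a tree on all terminal frugal traces.

\subsubsection{Seeds and the main procedure}

The children of a trace can be identified before they are run. For a terminal frugal trace $\sigma$, let $\Seeds(\sigma)$ be the set of pairs $(i,\gamma)$ such that $\sigma^i\ne\sigma$, the trace $\gamma$ is a detour from $\sigma^i$, and
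\[
\Fill\bigl(\Base(\sigma^i,\gamma)\bigr)=\sigma .
\]

\begin{lemma}\label{lem:seeds}
The map $(i,\gamma)\mapsto\Fill(\gamma)$ is a bijection from $\Seeds(\sigma)$ to the children of $\sigma$.
\end{lemma}

\begin{proof}
Let $(i,\gamma)$ be a seed and $\pi=\Fill(\gamma)$. Lemma~\ref{lem:stages}(b) gives $\pi^i=\sigma^i$. By the definition of a detour, $\pi^{i+1}=\gamma$ and index $i$ of $\pi$ deviates. By Lemma~\ref{lem:stages}(c), no later index does. Hence $\Parent(\pi)=\sigma$. The map is injective because $i$ is the last deviating index of $\pi$ and $\gamma=\pi^{i+1}$.

Conversely, let $\pi$ be a child of $\sigma$, with last deviating index $i$. Then $\pi^i$ is a prefix of $\sigma$, so $\sigma^i=\pi^i$. Therefore $(i,\pi^{i+1})$ is a seed of $\sigma$. By Lemma~\ref{lem:stages}(c), $\Fill(\pi^{i+1})=\pi$.
\end{proof}

The algorithm is the call $\textsc{Explore}(\sigma_\emptyset)$ of the following procedure.

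\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{\textbf{Algorithm 1:} $\textsc{Explore}(\gamma)$, where $\gamma$ is a frugal trace}\\
\hline
1 & $\sigma\leftarrow\Fill(\gamma)$\\
2 & \textbf{output} $\sigma$\\
3 & \textbf{for each} $(i,\gamma')\in\Seeds(\sigma)$ \textbf{do} $\textsc{Explore}(\gamma')$\\
\hline
\end{tabular}
\end{center}

Each execution of line 1 is one run of the program.

\subsection{Complexity}

\begin{lemma}\label{lem:compute}
The set $\Seeds(\sigma)$ can be computed in polynomial time. The computation consults the code of a thread only at local states that occur in $\sigma$.
\end{lemma}

\begin{proof}
For each index $i$ of $\sigma$, generate two kinds of candidates $\gamma$.
\begin{enumerate}
\item Take each extension of $\sigma^i$ by $t_i$.
\item For all events $a,b$ of $\sigma$ and each thread $t>t_i$, form the prefix $\beta=\sigma^i\cup\dn a\cup\dn b$. Extend $\beta$ by $t$, with source $b$ if the statement is an access. Then extend by $t_i$, with the event just added as the source.
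\end{enumerate}
Discard a candidate as soon as an extension is undefined or not frugal. There are $O(n^4)$ candidates in all.

Every seed $(i,\gamma)$ is among them. If $\gamma$ adds one event to $\sigma^i$, it is of the first kind. Otherwise its base $\gamma\setminus\{w,e\}$ is a prefix of $\sigma$. Let $t$ be the thread of $w$, which exceeds $t_i$ by the argument for Lemma~\ref{lem:stages}(a). Let $a$ be the event before $w$ in $t$, and let $b$ be the source of $w$. If either does not exist, use an initializer in its place. The base is then $\sigma^i\cup\dn a\cup\dn b$, and the two extensions add $w$ and $e$. Both results are prefixes of $\gamma$, so neither is discarded.

We keep the candidates that satisfy the definition of a seed and remove duplicates. To test whether $\Fill(\beta)=\sigma$, we apply $\Step$ repeatedly to $\beta$ and reject as soon as the result is not a prefix of $\sigma$. All tests take polynomial time. Whenever a thread is extended in this computation, its previous events form an initial segment of its events in $\sigma$.
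\end{proof}

\subsection{Example}

In Figure~\ref{fig:intro}(a), let the reader be thread 1. In the root, the load reads $\init_x$, and the two stores follow. There is one detour from $\sigma_\emptyset$, consisting of the first store and a load that reads it. The candidate that reads the second store is not frugal. The base of the detour is $\sigma_\emptyset$, so it gives a seed of the root, and filling it produces the trace with $\mathtt{a}=1$. That trace has no seeds, because filling $\sigma_\emptyset$ gives the root. The algorithm makes two runs.

\subsection{Properties of the DPOR Algorithm}

We can now prove Theorem~\ref{thm:main}.

\paragraph{Soundness and Deadlock-Freedom.}
Every argument of \textsc{Explore} is frugal. By Lemma~\ref{lem:closure}, line 1 always reaches a terminal frugal trace. Theorem~\ref{thm:test} supplies a consistent total trace that represents it.

\paragraph{Optimality.}
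By Lemmas~\ref{lem:depth} and~\ref{lem:seeds}, the calls of \textsc{Explore} correspond one to one to the nodes of the tree. So each terminal frugal trace is run and output exactly once. This proves (i).

\paragraph{Efficiency.}
By Lemma~\ref{lem:depth}, at most $(n+1)^2$ calls are active at a time. Each stores a trace and a list of seeds of polynomial size. Between two outputs, the algorithm computes one set of seeds, returns from at most $(n+1)^2$ calls, and computes one value of $\Fill$. The work before the first output and after the last is bounded in the same way. With Lemma~\ref{lem:compute}, this proves (ii).

\paragraph{Completeness.}
Item (iii) follows from (i) and Lemma~\ref{lem:cover}. Item (v) follows from (i), (iii) and Theorem~\ref{thm:tame} with $c=0$.

\paragraph{Reduction.}
Each frugal trace is represented by a consistent weak trace, and a weak trace represents only one causal trace. This gives the inequality in (iv). The family in (iv) is the first one in \S\ref{sec:families}. \qed

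\medskip
The result can also be read as optimality for an equivalence. Assign to each consistent terminal weak trace a frugal trace with the same outcome, choosing its own causal trace when that is frugal. Having the same image is an equivalence that lies between read-from equivalence and equality of outcomes. The algorithm explores one execution from each of its classes.

\section{Analytical Evaluation}

We first count the explored traces on some families of programs, and then show what prevents further reduction. Following~\cite{rvf}, two traces are \emph{reads-value-from (RVF) equivalent} if they have the same outcome and their happens-before relations agree on reads. All counts in this section refer to consistent terminal traces.

\subsection{Evaluation using Parameterized Programs}\label{sec:families}

\paragraph{One writer.}
Thread 1 executes $\mathtt{a}:=y;\ x:=1$ a total of $m$ times, and thread 2 loads $x$ a total of $m$ times. Number the writes of $x$ from $0$ to $m$. A choice of sources for thread 2 is consistent exactly when it is non-decreasing, so there are $\binom{2m}{m}$ weak traces. A load that reads write $i$ has exactly the first $i$ loads of thread 1 before it in $\hb$. So there are also $\binom{2m}{m}$ RVF classes. Both variables are tame, and thread 2 reads some zeros followed by ones. Our algorithm therefore explores $m+1$ traces.

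\paragraph{Racing writers.}
In the benchmark \texttt{Redundant\_co($N$)} of~\cite{aajn}, two threads each execute $x:=1$ a total of $N\ge1$ times, and a third loads $x$ twice. It has $3N^2+3N+1$ weak traces~\cite{aajn}. In a frugal trace, the first load that returns $1$ reads the first store of one of the writers, since that store would otherwise be a shortcut. A later load reads the same store, for the same reason. So there are five frugal traces for every $N$: one for the values $(0,0)$, and two each for $(0,1)$ and $(1,1)$.

\paragraph{Local loads.}
Two threads each store $1$ to $x_1,\dots,x_m$ and then set a flag of their own. A third thread loads both flags and, if both are set, loads $x_1,\dots,x_m$. There are $2^m+3$ weak traces, and none has a shortcut. The last $m$ loads are local, so there are only four causal traces, and the algorithm makes four runs.

\paragraph{No reduction.}
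Suppose that two threads each store $1$ to $x$ once, and $m$ threads each load $x$ once. The $3^m$ weak traces give $3^m$ frugal traces, although there are only $2^m$ RVF classes. So neither the number of frugal traces nor the number of RVF classes polynomially bounds the other.

\subsection{Limits of Further Reduction}

Call a consistent causal trace \emph{minimal} if no consistent causal trace with the same outcome has a strictly smaller happens-before relation. Unlike frugality, this allows the coherence order to change. Minimal traces are frugal and cover all outcomes, so they are the natural next target.

\begin{theorem}\label{thm:limit}
Let $N(\mathcal P)$ be any one of the following: the number of outcomes of a program $\mathcal P$, its number of RVF classes, or its number of minimal traces. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm lists consistent terminal traces that cover all terminal outcomes of $\mathcal P$ in time polynomial in $N(\mathcal P)$ and the size of $\mathcal P$. This holds even for loop-free programs without updates that use the values $0,1,2$ and have four threads, two that only store and two that only load.
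\end{theorem}

We reduce from satisfiability of a formula $\varphi$ with $m$ clauses of three literals each.

\paragraph{Rules.}
We use an atom $A_0$ in round $0$, and atoms $A_j$ and $B_j$ in rounds $j=1,\dots,J$. A \emph{rule} $p\Rightarrow Q$ has an atom $p$ as its premise and a set $Q$ of atoms of one later round as its conclusion. For clause $i$ we take the rules
\[
A_0\Rightarrow\{A_{2i-1},B_{2i-1}\},\qquad B_{2i-1}\Rightarrow\{A_{2i},B_{2i}\}.
\]
The atoms $A_{2i-1}$, $A_{2i}$ and $B_{2i}$ stand for the three literals of the clause. For each pair of atoms $p,q$ that stand for complementary literals, we add a new round $j>2m$, called \emph{exclusive}, with the rules $p\Rightarrow\{A_j\}$ and $q\Rightarrow\{B_j\}$. Every atom except $A_0$ occurs in the conclusion of exactly one rule.

A \emph{solution} is a set $Z$ of atoms that contains $A_0$, meets the conclusion of each rule whose premise it contains, and does not contain both atoms of an exclusive round. A solution contains a literal from every clause and no complementary pair, so it yields a satisfying assignment. Conversely, given a satisfying assignment, choose one true literal in each clause. Add $A_0$, add $B_{2i-1}$ whenever the choice lies in round $2i$, and add the conclusions of the rules whose premise is a chosen literal. The result is a solution.

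\paragraph{The program.}
The program $\mathcal P_\varphi$ has writers $A,B$ and readers $C,D$. Its variables are $g$, $h$, $y$, flags $f^A_j$ and $f^B_j$ for $1\le j\le J$, a variable $z_\rho$ for each rule $\rho$, and a variable $u_j$ for each exclusive round $j$. A \emph{test} $x?v$ loads $x$. It \emph{passes} if the result is $v$. Otherwise it \emph{fails}, and its thread terminates. For $X\in\{A,B\}$, define the following blocks, each in some fixed order.
\begin{itemize}
\item $\blk{Start}(X)$ contains $z_\rho:=2$ for each rule $\rho$ whose premise is an atom of the other writer, and $u_j:=1$ for each exclusive $j$.
\item $\blk{Prem}(X_j)$ contains $z_\rho:=1$ for each rule $\rho$ with premise $X_j$. This is the \emph{premise write} of $\rho$. If $j$ is exclusive, the block also contains $u_j:=2$.
\item $\blk{Conc}(X_j)$, for $j\ge1$, is the single store $z_\rho:=1$ for the rule $\rho$ whose conclusion contains $X_j$. This is a \emph{conclusion write} of $\rho$.
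\item $\blk{Body}(X)$ is the concatenation of $f^X_j:=1;\ \blk{Prem}(X_j);\ \blk{Conc}(X_j)$ for $j=1,\dots,J$.
\item $\blk{In}(j)$ contains $z_\rho?1$ for each rule $\rho$ whose conclusion lies in round $j$.
\item $\blk{Out}(j)$ contains $z_\rho?2$ for each rule $\rho$ whose premise lies in round $j$. If $j$ is exclusive, it also contains $u_j?1$.
\item $\blk{Round}(j)$ is $f^A_j?1;\ f^B_j?1;\ \blk{In}(j);\ \blk{Out}(j)$.
\end{itemize}
The threads are
\begin{align*}
A:&\quad \blk{Start}(A);\ y:=2;\ g:=1;\ h:=0;\ \blk{Prem}(A_0);\ g:=1;\ \blk{Body}(A)\\
B:&\quad \blk{Start}(B);\ y:=1;\ g:=2;\ \blk{Body}(B);\ h:=1;\ y:=1\\
C:&\quad g?2;\ g?1;\ \blk{Out}(0);\ \blk{Round}(1);\ \dots;\ \blk{Round}(J);\ y?2\\
D:&\quad y?2;\ y?1;\ h?0;\ g?2.
\end{align*}
Let $g_1,g_2$ be the stores to $g$ in $A$, and let $y_1,y_2$ be the stores to $y$ in $B$, each in program order. Let $g_B$ and $y_A$ be the stores $g:=2$ and $y:=2$. The number $s$ of statements is polynomial in $m$. Every choice of sources gives an irreflexive $\hb$, since no thread both loads and stores.

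\begin{lemma}\label{lem:goal}
There is a consistent terminal trace of $\mathcal P_\varphi$ in which all tests pass if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Suppose that all tests pass in a consistent terminal total trace. We apply (RA2) repeatedly. The first test of $C$ reads $g_B$, so $y_1$ happens before the last test of $C$, which reads $y_A$. Hence $y_1<y_A$. The first test of $D$ reads $y_A$, so its second must read $y_2$. Then $h:=1$ happens before the test $h?0$, which must therefore read the store of $A$. So $g_1$ happens before the last test of $D$, and $g_1<g_B$. It follows that the second test of $C$ reads $g_2$.

Let $Z$ consist of $A_0$ and all atoms $X_j$ such that a test of $\blk{In}(j)$ reads $\blk{Conc}(X_j)$. For every $X_j\in Z$, including $A_0$, all of $\blk{Prem}(X_j)$ happens before all of $\blk{Out}(j)$. If the premise of a rule $\rho$ is in $Z$, the test $z_\rho?2$ thus forces the premise write before $z_\rho:=2$ in $\co$. The later test $z_\rho?1$ must then read a conclusion write, so $Z$ meets the conclusion. If $Z$ contained both atoms of an exclusive round $j$, both stores $u_j:=2$ would happen before the test $u_j?1$. Each store $u_j:=1$ is smaller than one of them, so the test would fail. Hence $Z$ is a solution.

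Conversely, let $Z$ be a solution. Choose sources as follows.
\begin{itemize}
\item The tests $g?1$, $y?1$ and $h?0$ read $g_2$, $y_2$ and the store $h:=0$, respectively.
\item For a rule $\rho=(p\Rightarrow Q)$, the test $z_\rho?1$ reads the premise write if $p\notin Z$. Otherwise it reads $\blk{Conc}(q)$ for some $q\in Q\cap Z$.
\item The test $u_j?1$ reads from $\blk{Start}(X)$ for some $X$ with $X_j\notin Z$.
\end{itemize}
Every other test has only one write with the required value.

Up to the end of $\blk{Out}(0)$, thread $C$ reads nothing in either body. Up to the end of $\blk{Round}(j)$, it reads nothing of $X$ after the flag $f^X_j$, except possibly $\blk{Conc}(X_j)$ when $X_j\in Z$. This has two consequences. If $X_j\notin Z$, no store of $\blk{Prem}(X_j)$ happens before a test of $\blk{Out}(j)$. Also, a conclusion write of $\rho$ happens before a test of $z_\rho$ only if that test reads it. Note further that $y_2$ happens before no test of $C$, and $g_2$ before no test of $D$.

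It follows that (RA1) and (RA2) hold for the coherence order that puts the initializers first and continues as follows.
\begin{itemize}
\item Take $y_1<y_A<y_2$ and $g_1<g_B<g_2$, and put $h:=1$ before $h:=0$.
\item If the premise of $\rho$ is in $Z$, take the premise write, then $z_\rho:=2$, then the conclusion writes, ending with the one that is read. Otherwise take $z_\rho:=2$, then the premise write, then the conclusion writes.
\item For $u_j$, put the two stores of the writer that is read after the two stores of the other writer, each pair in program order. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:few}
The program $\mathcal P_\varphi$ has $O(s)$ outcomes and $O(s)$ RVF classes. If $\varphi$ is unsatisfiable, it has $O(s)$ minimal traces.
\end{lemma}

\begin{proof}
An outcome is determined by which test, if any, fails in each reader, and by the value it returns. Since $D$ has four tests, there are $O(s)$ outcomes. Between loads, $\hb$ equals $\po$, so each outcome is one RVF class.

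Now let $\varphi$ be unsatisfiable, and take a consistent terminal total trace. By Lemma~\ref{lem:goal}, some test fails. Redirect the following tests.
\begin{enumerate}
\item[(a)] Each passed test $z_\rho?1$ reads the premise write of $\rho$. Each passed test $u_j?1$ reads from $\blk{Start}(A)$. The test $g?1$, if passed, reads $g_1$.
\item[(b)] If $D$ passes all its tests, then $y?1$ reads $y_1$, and $h?0$ reads $\init_h$.
\end{enumerate}
Each new source already happened before its test. For $z_\rho$ and $u_j$, this is because both flags of the round were read. For $g_1$ and $y_1$, it is because they are $\po$-first among the writes of their value. Initializers happen before every test. So $\hb$ does not grow.

We claim that the redirected trace is consistent. For a variable with no redirected test, the old coherence order still works. For the others, observe that the passed tests of $C$ now read nothing after $g_1$ or $g_B$ up to the end of $\blk{Out}(0)$. Up to the end of $\blk{Round}(j)$, they read nothing after the flags of round $j$. A failed test is last in its thread and does not affect the predecessors of any other test. We order the writes as follows, with initializers first.
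\begin{itemize}
\item If $z_\rho?1$ passed, then so did $z_\rho?2$. Take $z_\rho:=2$, then the premise write, then the conclusion writes. By the observation, both tests satisfy (RA2).
\item If $u_j?1$ passed, put the stores of $B$ before those of $A$. Neither store $u_j:=2$ happens before the test.
\item If $g?1$ passed, take $g_B<g_1<g_2$. This suits both tests of $C$. If the test $g?2$ of $D$ passed, then (b) applies, and no store of $A$ after $y_A$ happens before that test.
\item If (b) applies, take $y_A<y_1<y_2$, which suits both tests of $y$ in $D$. Some test of $C$ fails in this case, so $C$ has no passed test of $y$. Neither store to $h$ happens before $h?0$, so they may be ordered either way.
\end{itemize}
It remains to check a failed test of $g$ in $D$, or of $y$ in $C$, under the new orders. Such a test reads an initializer or a store of $1$. Every write above that source in the new order is a $\po$-successor of the source. By (RA1) and (RA2) in the old trace, no such write happens before the test. This proves the claim.

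If the original causal trace is minimal, the redirected trace has the same $\hb$ and so represents it. In the redirected trace, every passed test of $C$ has a prescribed source. The trace is thus determined by where the readers stop and by the sources of at most five tests. Each variable has at most five writes, so there are $O(s)$ possibilities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Suppose that such an algorithm exists. By Lemma~\ref{lem:few}, there is a polynomial in $s$ that bounds its running time on $\mathcal P_\varphi$ whenever $\varphi$ is unsatisfiable. Run it for that long. If it has not stopped, $\varphi$ is satisfiable. If it has, then by Lemma~\ref{lem:goal}, $\varphi$ is satisfiable exactly when some listed trace passes all tests. This decides satisfiability in polynomial time.
\end{proof}

\section{Related Work}

SMC goes back to VeriSoft~\cite{verisoft}. DPOR was introduced in~\cite{fg} and made optimal for Mazurkiewicz traces in~\cite{odpor}. Optimality for the read-from relation was obtained for RA in~\cite{aajn}, for SC in~\cite{rfsc}, and for a general class of models in~\cite{genmc}. TruSt~\cite{trust} combines optimality with polynomial space, so polynomial space for weak traces is not new. Its method of giving each execution a unique predecessor through canonical extensions, like the reverse search of Avis and Fukuda~\cite{af}, underlies our parent function. Our contribution is the smaller family of traces, together with the proof that it can be recognized and enumerated efficiently. Symmetry reduction~\cite{spore} also goes below the number of weak traces, but it relies on identical threads or operations.

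Several techniques exploit values. Maximal causality reduction~\cite{mcr} uses a constraint solver to find executions with new read values. Value-centric DPOR~\cite{vcdpor} and RVF-SMC~\cite{rvf} combine values with causal orderings under SC, and our causal traces borrow this idea. RVF-SMC takes time $k^d\cdot n^{O(k)}$ per class for $k$ threads and $d$ variables. As \S\ref{sec:families} shows, its partition and our reduction are incomparable in size. Theorem~\ref{thm:limit} rules out polynomial time per RVF class under RA, unless $\mathrm{P}=\mathrm{NP}$.

With the read-from relation given, RA consistency can be tested in time $O(nk)$~\cite{tunc}. With only the values given, it is NP-complete even for bounded numbers of threads, variables and values~\cite{howhard}. The work closest to our notion of frugality is that of Govind et al.~\cite{govind}. They show that a feasible single-writer outcome has a least read-from relation, which can be found in cubic time, and that testing is NP-hard with two writers per variable. Case (T1) of Theorem~\ref{thm:tame} corresponds to their uniqueness result. They test one given outcome, whereas we enumerate the traces of a program and allow multiple writers and RMWs. For outcomes and RVF classes, Theorem~\ref{thm:limit} is an enumeration counterpart of these hardness results. For minimal traces it needs the further argument of Lemma~\ref{lem:few}.

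The greedy rule in Theorem~\ref{thm:test} is the feasibility test for AND/OR precedence constraints of M\"ohring, Skutella and Stork~\cite{mss}. Its role here is similar to that of saturation in~\cite{aajn}. Saturation records single coherence edges that must be present, while our constraints require one edge out of a set.

\section{Conclusions and Future Work}

Under RA, one execution per read-from relation is not the limit of SMC with polynomial cost per execution. For terminating programs with deterministic, non-blocking threads, the frugal traces cover all outcomes and can be explored once each with polynomial delay and space. When all variables are tame, there is exactly one per outcome.

With racing writes of equal values, the frugal traces can still outnumber the outcomes exponentially. Theorem~\ref{thm:limit} shows that, unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm closes this gap on all programs, but further special cases may be tractable. We have not tried to minimize the degree of our polynomial bounds. Fewer executions need not mean less running time~\cite{coest}, so incremental constraint solving and an experimental comparison are natural next steps. Extending frugality to relaxed accesses is also open.

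\end{document}
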